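# Profile Maximum Likelihood Is Sample-Optimal for Rényi Entropy and Uniformity Testing at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Orlitsky proposed profile maximum likelihood (PML) as a single method for estimating and testing properties of discrete distributions. Their guarantees for Rényi entropy and uniformity testing restrict the order, the accuracy, or the distribution, and some use more samples than necessary. We prove that the unmodified PML is sample-optimal for both tasks. For every alphabet size $k$ and accuracy $\varepsilon$:

**Non-integer Rényi entropy** For every non-integer $\alpha>0$, the PML plug-in estimator attains the optimal sample complexity $k^{\max\{1,1/\alpha\}}/(\varepsilon^{1/\alpha}\log k)+k^{|1-1/\alpha|}/\varepsilon^2$;

**Integer Rényi entropy** For every integer $\alpha>1$ and error probability $\delta$, it attains the optimal $k^{1-1/\alpha}\log(1/\delta)/\varepsilon^2$, and agrees with the birthday estimator up to $o(\varepsilon)$;

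**Uniformity testing** Thresholding the $\ell_2$ distance from PML to the uniform distribution attains the optimal $\sqrt{k\log(1/\delta)}/\varepsilon^2$, for constant or polynomially small $\delta$.

The proofs compare PML with perturbations of its own coordinates. This avoids the amplification of error probabilities that limits the competitive analysis.

## 1 Introduction

### 1.1 Distributions and their properties

Let $\Delta_k$ be the set of distributions on $[k]=\{1,\dots,k\}$, where $k\ge2$, and let $p_u$ be the uniform one. For positive $\alpha\ne1$, the *power sum* and the *Rényi entropy* of $p$ are
$$P_\alpha(p):=\sum_i p_i^\alpha,\qquad H_\alpha(p):=\frac{\log P_\alpha(p)}{1-\alpha}.$$
We write $\|p\|_\alpha:=P_\alpha(p)^{1/\alpha}$. Estimating $H_\alpha$ to additive error $\varepsilon\le1$ amounts to estimating $P_\alpha$ to relative error $\Theta_\alpha(\varepsilon)$.

### 1.2 Problems of interest

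We observe $n$ independent draws from an unknown $p\in\Delta_k$.

**Property estimation.** The goal is to approximate $H_\alpha(p)$ within $\varepsilon$, with error probability at most $\delta$.

**Property testing.** *Identity testing* distinguishes $p=q$ from $\|p-q\|_1\ge\varepsilon$ for a given $q$, again with error probability at most $\delta$. The case $q=p_u$ is *uniformity testing*. The general case reduces to it after changing $k$ and $\varepsilon$ by constant factors [7].

A method is *sample-optimal* if its worst-case sample size is within a constant factor of the best possible. The factor may depend on $\alpha$, but not on $k$ or $\varepsilon$.

### 1.3 Profile maximum likelihood

Let $N_i$ be the multiplicity of symbol $i$ in the sample, and let $\varphi_l$ count the symbols of multiplicity $l$. The *profile* is $\varphi=(\varphi_l)_{l\ge1}$, and $q(\varphi)$ denotes its probability under $q$. A *PML distribution* [15] is any
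$$\hat p\in\arg\max_{q\in\Delta_k}q(\varphi).$$
Our results hold for every choice of maximizer.

Most statistical guarantees for PML come from the *competitive analysis* of Acharya, Das, Orlitsky, and Suresh [1]. It shows that PML matches any estimator up to a factor of two in accuracy, with the error probability multiplied by the number of profiles. Han and Shiragur [12] essentially reduced this multiplier to $\exp(n^{1/3+o(1)})$.

Han [9] showed that the exponent $1/3$ cannot be improved, and that PML is suboptimal for some Lipschitz properties when $\varepsilon\ll n^{-1/3}$. He left open a tight analysis for specific properties. We give one for the Rényi entropy and uniformity testing problems studied by Hao and Orlitsky [13].

## 2 New results and implications

### 2.1 New results

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$, and $L:=\log(1/\delta)$.

#### Rényi entropy estimation

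The following theorems hold for every $k\ge2$ and $p\in\Delta_k$, with $C_\alpha$ depending only on $\alpha$.

**Theorem 1.** *For $\alpha\in(0,1)$, if*
$$n\ge C_\alpha\left(\frac{k^{1/\alpha}}{\varepsilon^{1/\alpha}\log k}+\frac{k^{1/\alpha-1}}{\varepsilon^2}\right),$$
*then $|H_\alpha(\hat p)-H_\alpha(p)|\le\varepsilon$ with probability at least $2/3$.*

**Theorem 2.** *For non-integer $\alpha>1$, the same conclusion holds if*
$$n\ge C_\alpha\left(\frac{k}{\varepsilon^{1/\alpha}\log k}+\frac{k^{1-1/\alpha}}{\varepsilon^2}\right).$$

For integer $\alpha>1$, let $y^{\underline\alpha}$ be the falling factorial. The *birthday estimator* $\hat H^{B}_\alpha$ replaces $P_\alpha(p)$ by its unbiased estimate $\sum_iN_i^{\underline\alpha}/n^{\underline\alpha}$.

**Theorem 3.** *For integer $\alpha>1$, if $n\ge C_\alpha L/(\varepsilon^2\|p\|_\alpha)$, then with probability at least $1-\delta$,*
$$|H_\alpha(\hat p)-H_\alpha(p)|\le\varepsilon\qquad\text{and}\qquad|H_\alpha(\hat p)-\hat H_\alpha^B|\le\varepsilon^{1+1/(\alpha+2)}.$$
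*In particular, $n\ge C_\alpha k^{1-1/\alpha}L/\varepsilon^2$ suffices for every $p$.*

#### Identity testing

Consider the tester
$$\boxed{\ \text{Reject uniformity if and only if }\ \|\hat p-p_u\|_2\ge\varepsilon/(5\sqrt k).\ }$$

**Theorem 4.** *Fix $A\ge2$. If $\delta\ge k^{-A}$ and $n\ge C_A\sqrt{kL}/\varepsilon^2$, then this tester is correct with probability at least $1-\delta$.*

Section 3 compares these results with earlier work. Section 4 develops the structure of PML. Sections 5 and 6 prove the theorems.

### 2.2 Implications

**Theorems 1 and 2** match the lower bounds of Wang [20], which hold for all sufficiently large $k$ and sufficiently small $\varepsilon$. **Theorem 3** matches the lower bound of Skórski [19] jointly in $k$, $\varepsilon$, and $\delta$. Hence one distribution, computed without knowledge of $\alpha$ or $\varepsilon$, is sample-optimal for every order $\alpha\ne1$, down to accuracy of order $n^{-1/2}$.

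The second bound in Theorem 3 says that replacing the birthday estimator by PML adds only a lower-order error as $\varepsilon\to0$. For min-entropy, see the end of Section 5.

**Theorem 4** matches the lower bound of Diakonikolas, Gouleakis, Peebles, and Price [6]. It confirms the conjecture in [13] that PML-based testing needs no lower bound on $\varepsilon$. It also removes all excess logarithmic factors.

## 3 Related work and comparisons

### 3.1 Rényi entropy estimation

Acharya, Orlitsky, Suresh, and Tyagi [2] found that integer orders are polynomially easier than non-integer ones. Wang [20] recently settled the non-integer sample complexity, using an estimator that combines sample splitting with order-dependent polynomial approximation and Taylor corrections. Sharp bounds for integer orders and min-entropy appear in [3, 19].

### 3.2 Comparison I: Theorems 1 to 3 and related PML work

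For non-integer orders, [13] treats $\alpha>3/4$ when $k$ is sufficiently large relative to $\varepsilon$. For integer orders, it requires
$$n=\Omega_\alpha\big(k^{1-1/\alpha}(\varepsilon^2|\log\varepsilon|)^{-(1+\alpha)}\big)\qquad\text{and}\qquad H_\alpha(p)\le(\log n)/4.$$
The second condition excludes the uniform distribution unless $n\ge k^4$. Our theorems remove these restrictions and give the optimal dependence on $\varepsilon$.

Truncated and pseudo PML [13, 5] reach high accuracy for several properties by changing the estimator. We analyze the original one.

### 3.3 Comparison II: Theorem 4 and related testing work

The optimal sample complexity of uniformity testing is $\Theta((\sqrt{kL}+L)/\varepsilon^2)$ [17, 6]. The tester of [13] first screens for large multiplicities and then uses PML. It has error probability $k^{-2}$, requires $\varepsilon=\tilde\Omega(k^{-1/4})$, and loses logarithmic factors. Theorem 4 gives the optimal $\sqrt{k\log k}/\varepsilon^2$ at that error probability, for all $\varepsilon$ and without screening.

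### 3.4 Related techniques

The identity $\mathsf EY_j=n\hat p_j$ in Section 4 is the fixed-point equation of the EM algorithm for PML [15].

Local perturbations were used in [10] to analyze the nonparametric MLE of a mixture, up to logarithmic factors. Logarithm-free rates for a compactly constrained version appear in [22]. That estimator maximizes a concave sum, whereas PML maximizes a permanent.

Lemma 8 adapts a spectral permanent bound of Han and Niles-Weed [11] to row-stochastic matrices. Other bounds for low-rank matrices appear in [4, 14].

## 4 The structure of PML

Positive constants $C,c$ may change between occurrences. They depend only on the fixed parameters $\alpha$, $A$, $r$, and $\kappa$ in use.

### 4.1 Optimality conditions

Put $\lambda:=np$ and $\hat\lambda:=n\hat p$. Let $\mathrm{poi}(\nu,x):=e^{-\nu}\nu^x/x!$. For a vector $\nu$, let $Q_\nu$ be the law of independent Poisson variables with means $\nu_j$. Let $\mathcal R(y)$ be the set of rearrangements of a vector $y$, and put $\mathcal R:=\mathcal R(N)$.

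With the sample fixed, define
$$Z\sim Q_{\hat\lambda},\qquad Y\sim Q_{\hat\lambda}(\,\cdot\mid\mathcal R).$$
Thus $Y$ randomly assigns the observed multiplicities to the coordinates of PML. We use $\mathsf P,\mathsf E$ for auxiliary randomness and $\Pr$ for the sample.

Call a nonnegative integer variable $X$ *$\nu$-sub-Poisson* if $\mathsf Ez^X\le e^{\nu(z-1)}$ for all $z>0$. Poisson and binomial variables with mean $\nu$ are examples. Expansion at $z=1$ gives $\mathsf EX=\nu$ and $\mathsf EX(X-1)\le\nu^2$. Chernoff's method gives, for $u\ge1$ and $y>\nu$,
$$\mathsf P\big(|X-\nu|\ge u\sqrt{1+\nu}\big)\le2e^{-u/3},\qquad \mathsf P(X\ge y)\le\min\big\{(e\nu/y)^y,\ e^{-(y-\nu)^2/(2y)}\big\}.\tag{1}$$

**Lemma 1.** *The vector $\hat\lambda$ maximizes $Q_\nu(\mathcal R)$ over $\nu\in\mathbb R_{\ge0}^k$. Each $Y_j$ is $\hat\lambda_j$-sub-Poisson. For all $J\subseteq[k]$, $y\in\mathbb Z_{\ge0}^J$, and $\nu\in\mathbb R_{\ge0}^J$,*
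$$\mathsf P(Y_J=y)\,Q_\nu(\mathcal R(y))\le\mathsf P(Z_J=y).$$

*Proof.* For $q\in\Delta_k$ we have $Q_{sq}(\mathcal R)=\mathrm{poi}(s,n)\,q(\varphi)$, which proves the first claim. Multiplying $\hat\lambda_j$ by $z$ multiplies the likelihood by $e^{-\hat\lambda_j(z-1)}\mathsf Ez^{Y_j}$, which proves the second.

For the third, we may assume that $y$ is a submultiset of $N$. Let $w$ be the probability that $Z_{J^c}$ lists the remaining multiplicities in some order. Then $\mathsf P(Y_J=y)=\mathsf P(Z_J=y)\,w/Q_{\hat\lambda}(\mathcal R)$. Replacing $\hat\lambda_J$ by $\nu$ shows that $Q_\nu(\mathcal R(y))\,w\le Q_{\hat\lambda}(\mathcal R)$. ∎

Since $Y$ rearranges $N$, it follows that for every convex $f$,
$$\min_iN_i\le\hat\lambda_j\le\max_iN_i,\qquad\sum_jf(\hat\lambda_j)\le\sum_if(N_i),\qquad\sum_j\hat\lambda_j^2\ge\sum_iN_i(N_i-1).\tag{2}$$

The next lemma transfers Poisson estimates to a sample of fixed size. Write $\lambda(I):=\sum_{i\in I}\lambda_i$.

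**Lemma 2.** *For $I\subseteq[k]$, the law of $N_I$ is at most $C\sqrt{1+\lambda(I)}$ times $Q_{\lambda_I}$. If $\lambda(I)\le0.99n$, it is at most $C$ times $Q_{\lambda_I}$.*

*Proof.* The density ratio at $x$ is
$$\frac{\mathrm{poi}(n-\lambda(I),\,n-\sum_ix_i)}{\mathrm{poi}(n,n)}\le C\sqrt{\frac n{1+n-\lambda(I)}},$$
and $n\le(1+\lambda(I))(1+n-\lambda(I))$. ∎

The alphabet can always be partitioned into one symbol and two sets of probability at most $1/2$. By *splitting* we mean applying a Poisson tail bound to each of the two sets through Lemma 2, and treating the remaining symbol directly. In Section 6 the two halves of the alphabet suffice.

### 4.2 Small probabilities of PML

The small probabilities of PML must fit the small multiplicities, however complicated the rest of the profile is.

**Lemma 3.** *Let $M_0\ge1$, $\ell\ge12\log(2kM_0)$, and $M_0\ge400\ell^2$. There is $M\in[M_0,2M_0]$ such that, with probability at least $0.9$, the set $J:=\{j:\hat\lambda_j\le M\}$ satisfies*
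$$\mathsf P(Y_J\in E)\le e^t\,\mathsf P(Z_J\in E)+1/k\quad\text{for all }E,$$
*where $t:=C\ell^2\big(M_0+M_0^{-1/2}\,\#\{i:\lambda_i\ge M_0\}\big)$.*

*Proof.* Put $W:=2\ell\sqrt{M_0}$. By pigeonhole, some interval $(M-2W,M+2W]\subseteq(M_0,2M_0]$ contains only
$$b\le C\ell M_0^{-1/2}\,\#\{i:\lambda_i\ge M_0\}$$
of the $\lambda_i$. Let $I:=\{i:\lambda_i\le M-2W\}$ and $I':=\{i:\lambda_i\le M+2W\}$.

Call $N$ *regular* if $|N_i-\lambda_i|\le\ell\sqrt{1+\lambda_i}$ for all $i$. Define regularity of $Y$ in the same way, using $\hat\lambda$. By (1), each fails with probability at most $2ke^{-\ell/3}\le\min\{1/k,0.05\}$.

For $x\in[M_0,2M_0]$, a coordinate of a regular vector is at most $x+W$ if its mean is at most $x$, and exceeds $x-W$ otherwise. Suppose both vectors are regular. Then $Y_J$ contains every multiplicity that is at most $M-W$, and none above $M+W$. Hence $N_I\subseteq Y_J\subseteq N_{I'}$ as multisets. So $Y_J$ rearranges $N_{I''}$ for some $I\subseteq I''\subseteq I'$.

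For regular $N$, the statistic $(\mathcal R(N_I),N_{I'\setminus I})$ takes at most
$$(k+1)^{3M_0+1}(3M_0+1)^b\le e^{C\ell(M_0+b)}$$
values. Let $q$ be the $Q_\lambda$-probability of its observed value. Since $\lambda(I')\le2kM_0$, Lemma 2 gives $\Pr(N\text{ regular},\,q<e^{-t})\le0.05$.

Finally, let $N$ be regular with $q\ge e^{-t}$. For every value $y$ of $Y_J$ arising from a regular $Y$, we have $Q_{\lambda_{I''}}(\mathcal R(y))\ge q$. Lemma 1 then gives $\mathsf P(Y_J=y)\le e^t\mathsf P(Z_J=y)$. ∎

### 4.3 Sparse samples

When collisions are few, we cannot afford even $t=\log n$. The next two lemmas bound profile probabilities from above and below with the same polynomial factor, which will cancel.

**Lemma 4.** *Consider independent nonnegative integer variables, each equal to zero with probability at least $\kappa>0$. Let $\Phi_l$ count those equal to $l$. For all nonnegative integers $a_1,\dots,a_{r-1}$,*
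$$\mathsf P(\Phi_l=a_l\text{ for }1\le l<r)\le C\prod_{l=1}^{r-1}(1+a_l)^{-1/2}.$$

*Proof.* Reveal the locations of the values $1,2,\dots$ in turn. Given the past, $\Phi_l$ is a sum of independent Bernoulli variables with parameters at most $1-\kappa$. Assume $a_l\ge1$. If the mean is at least $a_l/2$, the variance is at least $\kappa a_l/2$, and Fourier inversion bounds every point mass by $C/\sqrt{a_l}$. Otherwise, Chebyshev's inequality bounds the mass at $a_l$ by $2/a_l$. ∎

**Lemma 5.** *Let $r\ge2$ be an integer and $S\ge\max\{1,\sum_i\lambda_i^r\}$. Outside an event of probability $\delta/4$, the inequality $\sum_iN_i^{\underline r}\le2S$ implies*
$$Q_{\hat\lambda}(\mathcal R)\ge e^{-C(S^{1/(r+1)}+L)}\prod_{l=1}^{r-1}(1+\varphi_l)^{-1/2}.$$

*Proof.* Let $\bar\varphi_l:=\sum_i\mathrm{poi}(\lambda_i,l)$ and $K:=C/\sqrt\delta$. By splitting and Chebyshev's inequality, except with probability $\delta/8$,
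$$|\varphi_l-\bar\varphi_l|\le K\sqrt{1+\bar\varphi_l}\qquad(1\le l<r).$$
Call a profile *typical* if it satisfies these inequalities and $\sum_ll^{\underline r}\varphi_l\le2S$. In the displayed range, $1+\varphi_l\ge(1+\bar\varphi_l)/(4K^2)$. The sum of $(1+\varphi_l)^{-1/2}$ over that range is therefore at most $6K^2$.

Since $l^{\underline r}\ge(l-r+1)^r$, for any $x>0$ the number of possible tails $(\varphi_l)_{l\ge r}$ is at most
$$e^{2Sx}\prod_{i\ge1}(1-e^{-xi^r})^{-1}\le\exp(2Sx+Cx^{-1/r}).$$
Take $x=S^{-r/(r+1)}$, and note that the other entries determine $\varphi_1$. The weights $\pi(\varphi):=\prod_{l=2}^{r-1}(1+\varphi_l)^{-1/2}$ then sum to at most $e^{C(S^{1/(r+1)}+L)}$ over typical profiles. With a larger constant, the typical profiles satisfying $p(\varphi)<e^{-C(S^{1/(r+1)}+L)}\pi(\varphi)$ have total probability at most $\delta/8$.

To finish, use $Q_{\hat\lambda}(\mathcal R)\ge p(\varphi)/(e\sqrt n)$ and $n\le e\bar\varphi_1+S\le CK^2S(1+\varphi_1)$. ∎

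## 5 $\alpha$-Rényi entropy estimation

### 5.1 Proof outline

Put $S:=\sum_i\lambda_i^\alpha$ and $\hat S:=\sum_j\hat\lambda_j^\alpha$. We must bound $|\hat S-S|/S$. Define the *defect* of a function $f$ by
$$\mathcal D(f):=\sum_if(N_i)-\sum_j\mathsf Ef(Z_j)=\sum_j\big(\mathsf Ef(Y_j)-\mathsf Ef(Z_j)\big).$$
We choose $f$ so that $f(\mathrm{Poi}(\nu))$ is nearly unbiased for $\nu^\alpha$, and show that its defect is small.

Because $\mathsf EY_j=\mathsf EZ_j$, a different affine function can be subtracted from $f$ at each coordinate. This removes the leading fluctuation. The large coordinates are then controlled by (1), and the others by Lemmas 3 to 5.

### 5.2 Technical details

**Removing the linear part.** Following Grassberger [8], let
$$g(y):=\frac{\Gamma(y+1)}{\Gamma(y+1-\alpha)}.$$
For integer $\alpha$ this is $y^{\underline\alpha}$. Its forward difference $\Delta g$ is $\alpha$ times the corresponding function of order $\alpha-1$. Hence $|\Delta^ig(y)|\le C(1+y)^{\alpha-i}$ for $i=0,1,2$. Define
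$$\psi_\nu(y):=g(y)-g(\lfloor\nu\rfloor)-\Delta g(\lfloor\nu\rfloor)(y-\lfloor\nu\rfloor),\qquad u_\nu(y):=\frac{|y-\nu|}{\sqrt{1+\nu}}.$$
Then
$$|\psi_\nu(y)|\le C(1+\nu)^{\alpha-1}(1+u_\nu(y))^{\alpha+2}.\tag{3}$$
If $|y-\nu|\le(1+\nu)/2$, this follows from the bound on $\Delta^2g$. Otherwise, bound the three terms of $\psi_\nu$ separately, using $1+\nu\le4u_\nu(y)^2$ and $1+y\le3|y-\nu|$.

**Transferring concentration.** Let $\Xi(y)=\sum_{j\in J}\xi_j(y_j)$, where $|\xi_j|\le B$ and $\sum_j\mathsf E\xi_j(Z_j)^2\le V$. Suppose that $t\ge1$ and
$$\mathsf P(\Xi(Y)\in E)\le e^t\,\mathsf P(\Xi(Z)\in E)+1/k\quad\text{for all }E.\tag{4}$$
Apply Bernstein's inequality to $\Xi(Z)$, and integrate the resulting tail bound for $|\Xi(Y)-\mathsf E\Xi(Z)|$ over $[0,2kB]$. This gives
$$|\mathsf E\Xi(Y)-\mathsf E\Xi(Z)|\le C(\sqrt{Vt}+Bt).\tag{5}$$

**Lemma 6.** *Let $M,\ell,t\ge1$ and $J=\{j:\hat\lambda_j\le M\}$. Suppose (4) holds for $\xi_j=\psi_{\hat\lambda_j}\mathbf 1\{u_{\hat\lambda_j}\le\ell\}$. Then*
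$$|\mathcal D(g)|\le C\Big(\sqrt{Vt}+\ell^{\alpha+2}M^{\max\{\alpha-1,0\}}t+\sum_{j\notin J}\hat\lambda_j^{\alpha-1}+e^{-\ell/4}V'\Big),$$
*where $V:=\sum_{j\in J}(1+\hat\lambda_j)^{2\alpha-2}$ and $V':=\sum_{j\in J}(1+\hat\lambda_j)^{\alpha-1}$. For integer $\alpha>1$, one may instead take $V=\hat SM^{\alpha-2}$ and $V'=\hat S$.*

*Proof.* Replace $g$ by $\psi_{\hat\lambda_j}$ in the $j$th term of $\mathcal D(g)$. For any $\nu$-sub-Poisson $X$, (1) and (3) give
$$\mathsf E\psi_\nu(X)^2\le C(1+\nu)^{2\alpha-2},\qquad\mathsf E|\psi_\nu(X)|\mathbf 1\{u_\nu(X)>\ell\}\le C(1+\nu)^{\alpha-1}e^{-\ell/4}.$$
The first estimate handles $j\notin J$. For $j\in J$, truncate using the second estimate and apply (5).

For integer $\alpha$ and $\nu<1$, the function $\psi_\nu=g$ vanishes below $\alpha$. Also, $\mathsf P(X\ge y)\le\nu^\alpha(e/y)^y$ for $y\ge\alpha$. The two displayed bounds therefore improve to $C\nu^\alpha$ and $C\nu^\alpha e^{-\ell/4}$. This proves the last claim. ∎

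**Correcting the bias.** For non-integer $\alpha$, we correct $g$ using the smoothed Good–Toulmin construction of Orlitsky, Suresh, and Wu [16].

**Lemma 7.** *For non-integer $\alpha>0$ and $d>0$, there is a function $h$ with $|h(y)|\le Cd^y/y!$ such that*
$$|\mathsf E(g+h)(\mathrm{Poi}(\nu))-\nu^\alpha|\le Cd^{-\alpha}\qquad\text{for all }\nu\ge0.$$

*Proof.* The function
$$\nu^{-\alpha}\,\mathsf Eg(\mathrm{Poi}(\nu))=e^{-\nu}\sum_{y\ge0}\frac{\nu^{y-\alpha}}{\Gamma(y+1-\alpha)}$$
tends to $1$ as $\nu\to\infty$. Its derivative telescopes to $e^{-\nu}\nu^{-\alpha-1}/\Gamma(-\alpha)$. Thus, including $\nu=0$ by continuity,
$$\nu^\alpha-\mathsf Eg(\mathrm{Poi}(\nu))=\frac1{\Gamma(-\alpha)}\int_1^\infty e^{-\nu u}u^{-1-\alpha}\,du.$$
Define
$$h(y):=\frac1{\Gamma(-\alpha)}\int_1^\infty(1-u)^y\,\mathsf P(\mathrm{Poi}(d/u)\ge y)\,u^{-1-\alpha}\,du.$$
The size bound follows from $\mathsf P(\mathrm{Poi}(a)\ge y)\le a^y/y!$.

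Let $F_a(x):=\sum_y(-x)^y\,\mathsf P(\mathrm{Poi}(a)\ge y)/y!$. Then $F_a(0)=1$ and $F_a'+F_a=e^{-a}J_0(2\sqrt{ax})$, where the Bessel function satisfies $|J_0|\le1$. Hence $|F_a(x)-e^{-x}|\le e^{-a}$ for $x\ge0$.

Taking the Poisson expectation of $h$ gives the previous integral with $e^{-\nu u}$ replaced by $e^{-\nu}F_{d/u}(\nu(u-1))$. The bias is therefore at most $C\int_1^\infty e^{-d/u}u^{-1-\alpha}du\le Cd^{-\alpha}$. ∎

We have $|h(y)|\le C\min\{e^d,e^{2d}2^{-y}\}$. On the event of Lemma 3, use (5) inside $J$ and the sub-Poisson bound with $z=1/2$ outside it. This gives
$$|\mathcal D(h)|\le Ce^d(\sqrt{kt}+t)+Cke^{2d-M/2}.\tag{6}$$

Put $f=g+h$. By (1), (3), and the bound on $\Delta g$, every $\nu$-sub-Poisson $X$ satisfies
$$\mathsf E\big(f(X)-\mathsf Ef(\mathrm{Poi}(\nu))\big)^2\le C\big((1+\nu)^{2\alpha-1}+e^{2d}\big).$$
Apply splitting and Chebyshev's inequality to $\sum_if(N_i)$, and apply Lemma 7 at both $\lambda$ and $\hat\lambda$. With probability at least $0.9$,
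$$|\hat S-S|\le|\mathcal D(g)|+|\mathcal D(h)|+\frac{Ck}{d^\alpha}+C\Big(ke^{2d}+\sum_i(1+\lambda_i)^{2\alpha-1}\Big)^{1/2}.\tag{7}$$

### 5.3 Proof of Theorem 1: $\alpha\in(0,1)$

Take $d=(\log k)/12$. For large $k$, apply Lemma 3 with $M_0=k^{2/3}$ and $\ell=C\log k$. Then $t\le Ck^{2/3}\log^2k$, regardless of $n$. In Lemma 6 we have $V,V'\le k$, and the sum outside $J$ is at most $kM^{\alpha-1}$. Together with (6), this gives
$$|\mathcal D(g)|+|\mathcal D(h)|\le Ck^{1-c}.$$
For bounded $k$, the same bound follows directly from (1) and (3).

If $\alpha\le1/2$, the sum in (7) is at most $k$. If $\alpha>1/2$, Hölder's inequality and $S\ge n^\alpha$ give
$$\sum_i\lambda_i^{2\alpha-1}\le k^{1/\alpha-1}S^{2-1/\alpha}\le S^2k^{1/\alpha-1}/n.$$
So, with probability at least $0.8$,
$$\frac{|\hat S-S|}S\le\frac{Ck}{(n\log k)^\alpha}+C\sqrt{\frac{k^{1/\alpha-1}}n}.$$
This proves the theorem. ∎

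### 5.4 Proof of Theorem 2: Non-integer $\alpha>1$

Let $\Lambda:=\max\{k^{1/(2\alpha-1)},S^{1/(2\alpha)}\}$. By (2) and Markov's inequality, with probability at least $0.9$,
$$\sum_j(1+\hat\lambda_j)^\alpha\le C(k+S)\le C\Lambda^{2\alpha}.\tag{8}$$
We claim that, with probability at least $0.7$,
$$|\hat S-S|\le Ck/\log^\alpha k+CS^{1-1/(2\alpha)}.\tag{9}$$
Since $S\ge n^\alpha k^{1-\alpha}$, dividing by $S$ proves the theorem.

For bounded $\Lambda$, (9) follows from (8). Otherwise, fix $m$ with
$$\max\Big\{1,\frac{4\alpha}{2\alpha+3}\Big\}<m<\min\Big\{2-\frac1\alpha,\ 2\alpha+\frac2\alpha-3\Big\}.$$
This interval is $(1,\,2\alpha+2/\alpha-3)$ for $\alpha\le3/2$, and $(4\alpha/(2\alpha+3),\,2-1/\alpha)$ for $\alpha\ge3/2$. Both are nonempty.

Apply Lemma 3 with $M_0=\Lambda^m$ and $\ell=C\log\Lambda$, where $C$ is large enough that $e^{-\ell/4}V'\le1$. Since $m>4\alpha/(2\alpha+3)$,
$$t\le C\ell^2(M_0+SM_0^{-\alpha-1/2})\le C\ell^2\Lambda^m.$$
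By (8), using Hölder's inequality when $\alpha<2$,
$$V\le\begin{cases}Ck^{2/\alpha-1}\Lambda^{4\alpha-4}\le C\Lambda^{2\alpha+1-2/\alpha},&\alpha<2,\\ C\Lambda^{2\alpha+m(\alpha-2)},&\alpha>2.\end{cases}$$
The upper bounds on $m$ give $Vt\le C\Lambda^{4\alpha-2-c}$ in both cases. Up to logarithmic factors, the next two terms in Lemma 6 are at most $\Lambda^{m\alpha}$ and $\Lambda^{2\alpha-m}$. Both exponents are below $2\alpha-1$.

Take $d=\eta\log k$ for a sufficiently small $\eta=\eta(\alpha)\in(0,1/4)$. Since $k\le\Lambda^{2\alpha-1}$ and $m<2\alpha-1$, Lemma 6 and (6) yield
$$|\mathcal D(g)|+|\mathcal D(h)|\le C\Lambda^{2\alpha-1-c}\le Ck/\log^\alpha k+CS^{1-1/(2\alpha)}.$$
Finally, $\sum_i\lambda_i^{2\alpha-1}\le S^{2-1/\alpha}$. Substituting into (7) proves (9). ∎

### 5.5 Proof of Theorem 3: Integer $\alpha>1$

Put $\gamma:=1/(\alpha+2)$. By rescaling $\varepsilon$, it suffices to assume that $\varepsilon$ is below a small constant and to obtain errors $C\varepsilon$ and $C\varepsilon^{1+\gamma}$. Let $U:=\sum_iN_i^{\underline\alpha}$ and $\beta:=S^{1/\alpha}\ge CL/\varepsilon^2$.

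Skórski [19, Theorem 3] proves that $n\ge C\|p\|_\alpha^{-1}(\alpha/\varepsilon+L/\varepsilon^2)$ implies $|\hat H^B_\alpha-H_\alpha(p)|\le\varepsilon$ with probability at least $1-\delta$. Use this with $\delta/2$. On the resulting event $S/2\le U\le2S$, because $n^{\underline\alpha}/n^\alpha=1-O(\varepsilon^2)$. Assume also the conclusion of Lemma 5 with $r=\alpha$.

For a vector $y$, obtain $\tilde y$ by setting $y_j$ to zero whenever $\hat\lambda_j<1$ and $y_j<\alpha$. For any attainable value $x$ of $\tilde Y$,
$$\frac{\mathsf P(\tilde Y=x)}{\mathsf P(\tilde Z=x)}=\frac{\mathsf P(Z\in\mathcal R\mid\tilde Z=x)}{Q_{\hat\lambda}(\mathcal R)}.$$
Given $\tilde Z=x$, the undetermined coordinates are independent, and each vanishes with probability at least $1/e$. For $1\le l<\alpha$, the event $Z\in\mathcal R$ prescribes the number $a_l$ of them that equal $l$. At most $\hat S$ coordinates have $\hat\lambda_j\ge1$, so $1+\varphi_l\le(1+\hat S)(1+a_l)$. By Lemmas 4 and 5, the ratio is at most $e^t$ for
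$$t=C\big(S^{1/(\alpha+1)}+L+\log(1+\hat S)\big).$$
The functions $\xi_j$ of Lemma 6 depend only on $\tilde y_j$, so (4) holds.

Let $K:=\max\{1,\hat S/S\}$. Then $t\le CK\beta\varepsilon^{2/(\alpha+1)}$. Apply Lemma 6 with $M=\varepsilon^{-1-\gamma}\le\beta\varepsilon^{1-\gamma}$ and $\ell=8\log(1/\varepsilon)$. Since $\mathcal D(g)=U-\hat S$,
$$\frac{|U-\hat S|}S\le CK\Big(\varepsilon^{1+\frac1{\alpha+1}}+\ell^{\alpha+2}\varepsilon^{1-\gamma+\frac2{\alpha+1}}+\varepsilon^{1+\gamma}+\varepsilon^2\Big)\le CK\varepsilon^{1+\gamma}.$$
For small $\varepsilon$, this and $U\le2S$ force $K\le3$. Thus $\hat S/U=1+O(\varepsilon^{1+\gamma})$, which proves both claims. ∎

**Min-entropy.** Let $N_*:=\max_iN_i$. Some $j$ has $\mathsf P(Y_j\ge N_*)\ge1/k$. By (1) and (2),
$$N_*-\sqrt{2N_*\log k}\le\max_j\hat\lambda_j\le N_*.$$
Chernoff's bound for $N_*$ now shows that PML estimates $H_\infty(p)=-\log\max_ip_i$ within $\varepsilon$ from $O(k\log(k/\delta)/\varepsilon^2)$ samples. This is the optimal rate [3, 19].

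## 6 Uniformity testing

By (2), PML detects whatever excess the collision count detects. The difficulty is to show that PML does not overfit a uniform sample. Put $\mu:=n/k$.

**Proposition 1.** *If $p=p_u$, $\delta\ge k^{-A}$, and $n\ge\sqrt{kL}$, then with probability at least $1-\delta$,*
$$\sum_j(\hat\lambda_j-\mu)^2\le C\mu\sqrt{kL}.$$

For bounded $k$, this follows from (2) and Markov's inequality, since $\sum_i(N_i-\mu)^2$ has mean at most $n$. In Sections 6.1 to 6.3, assume that $p=p_u$ and $k$ is large.

### 6.1 Sparse case: $\mu\le k^{-1/30}$

Let $r=\lceil30(A+2)\rceil$. Except with probability $k\mu^r\le k^{-A-1}$, all multiplicities are below $r$. Then so are all $\hat\lambda_j$.

Put $S=k\mu^2\ge L$, $\hat S=\sum_j\hat\lambda_j^2\ge S$, and $U=\sum_iN_i^{\underline2}$. Apply splitting and Bernstein's inequality to the variables $N_i^{\underline2}\mathbf 1\{N_i<r\}$. Outside a further event of probability $\delta/4$, we get $U\le S+C\sqrt{SL}$.

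For $s\ge0$, let $Q^s$ be $Q_{\hat\lambda}$ tilted by $\exp(-s\sum_jy_j^{\underline2})$. It is a product measure whose coordinates vanish with probability at least $e^{-r}$. Since $\mathsf E(Z_j^{\underline2})^2\le C\hat\lambda_j^2$,
$$Q_{\hat\lambda}(\mathcal R)=e^{sU}Q^s(\mathcal R)\prod_j\mathsf Ee^{-sZ_j^{\underline2}}\le e^{s(U-\hat S)+Cs^2\hat S}\,Q^s(\mathcal R).$$
Bound $Q^s(\mathcal R)$ by Lemma 4. Bound the left side from below by Lemma 5, whose parameter $S$ can be taken to be $1$. The products cancel, leaving
$$s(\hat S-U)\le Cs^2\hat S+CL.$$
With $s=\sqrt{L/\hat S}$, we obtain $\hat S\le S+C\sqrt{\hat SL}$. As $L\le S$, this gives $\hat S-S\le C\sqrt{SL}$, which is the proposition.

### 6.2 Permanents and Poisson mixtures

Now assume $\mu>k^{-1/30}$. We first relate the profile likelihood to the likelihood of a Poisson mixture. Write $\|\cdot\|_*$ for the sum of singular values.

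**Lemma 8.** *Let $P$ be an $m\times m$ nonnegative matrix with row sums $1$. If $\|P-P_0\|_*\le1/4$ for a matrix $P_0$ of rank at most $R$, where $R\ge1$, then*
$$\operatorname{per}P\le2(m+1)^{R-1}\,m!/m^m.$$

*Proof.* Let $s_j$ be the column sums, and put $B_{ij}:=P_{ij}e^{(1-s_j)/2}$. Since $\sum_js_j=m$, we have $\operatorname{per}B=\operatorname{per}P$. Jensen's inequality gives
$$\|Bv\|_2^2\le\sum_js_je^{1-s_j}v_j^2\le\|v\|_2^2.$$
So the singular values of $B$ satisfy $\sigma_1\le1$. They also satisfy $\sum_{l>R}\sigma_l\le\sqrt e/4<1/2$.

Take a singular value decomposition $B=O_1\Sigma O_2^\top$ and a standard complex Gaussian vector $\zeta$. Put $x=O_1\Sigma^{1/2}\zeta$ and $y=O_2\Sigma^{1/2}\zeta$. As in [11], Wick's formula and the AM–GM inequality give
$$\operatorname{per}B=\mathsf E\prod_ix_i\bar y_i\le m^{-m}\,\mathsf E\Big(\sum_l\sigma_l|\zeta_l|^2\Big)^m=\frac{m!}{m^m}\sum_{a_1+\dots+a_m=m}\ \prod_l\sigma_l^{a_l}.$$
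The last sum is at most $(m+1)^{R-1}\prod_{l>R}(1-\sigma_l)^{-1}\le2(m+1)^{R-1}$. ∎

For $\theta\ge-\sqrt\mu$, put $z=1+\theta/\sqrt\mu$ and
$$\rho_\theta(x):=\frac{\mathrm{poi}(\mu z,x)}{\mathrm{poi}(\mu,x)}=z^xe^{-\mu(z-1)}=\sum_{l\ge0}\frac{\theta^l}{\sqrt{l!}}\chi_l(x).$$
The coefficients $\chi_l$ are the Charlier polynomials. For $X\sim\mathrm{Poi}(\mu z)$, direct calculation gives
$$\mathsf E\rho_a(X)\rho_b(X)=e^{\theta(a+b)+zab}.\tag{10}$$
In particular, the $\chi_l$ are orthonormal under $\mathrm{Poi}(\mu)$. So $w:=\sum_{l\ge1}2^{-l}\chi_l^2$ has mean $1$ under that law.

Let $T_0$ be the power of two in $[k^{1/50},2k^{1/50})$, and let $T$ range over $1,2,4,\dots,T_0$. Let $\mathcal G_T$ be the set of mean-zero laws on $[-2T,2T]\cap[-\sqrt\mu,\infty)$. For $G\in\mathcal G_T$, write
$$m_l:=\int\theta^l\,dG,\qquad\rho_G:=\int\rho_\theta\,dG,\qquad H:=\|\sqrt{\rho_G}-1\|_{L^2(\mathrm{Poi}(\mu))}.$$
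Thus $H$ is the Hellinger distance between the mixture and $\mathrm{Poi}(\mu)$.

**Lemma 9.** *Every $G\in\mathcal G_T$ satisfies*
$$\rho_G\ge e^{-m_2},\qquad m_2+m_6\le C(H+k^{1/8}H^2).\tag{11}$$
*With probability at least $1-\delta/4$, simultaneously for all $T$ and $G\in\mathcal G_T$,*
$$kH^2\le C(T^4+L)+C\max\Big\{0,-\sum_{i=1}^k\log\rho_G(N_i)\Big\}.\tag{12}$$

*Proof.* Jensen's inequality gives $\rho_G(0)\ge1$. For $x\ge1$, apply it to the probability measure $z\,dG$:
$$\log\rho_G(x)\ge(x-1)\int z\log z\,dG-\mu\int z(z-1)\,dG\ge-m_2.$$

For $q\in\{2,6\}$, comparing coefficients in (10) gives $\mathsf E\chi_q(X)=\theta^q/\sqrt{q!}$ and
$$\mathsf E\chi_q(X)^2\le C(\theta^2+z)^q\le C(1+k^{1/8}\theta^q).$$
Cauchy–Schwarz now yields $m_q\le CH\sqrt{1+k^{1/8}m_q}$. This proves (11).

For (12), we use Wong and Shen [21, Theorem 1]. Let $\mathcal H(u)$ be the logarithm of the Hellinger bracketing number of a class of densities. There are absolute constants $c_1,\dots,c_4>0$ with the following property. If
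$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\sqrt{\mathcal H(u/c_3)}\,du\le c_4\sqrt m\,\epsilon^2,$$
then, on $m$ independent observations, every member at Hellinger distance at least $\epsilon$ from the true density has likelihood ratio below $e^{-c_1m\epsilon^2}$, except with probability $4e^{-c_2m\epsilon^2}$.

Fix $T$ and $s\ge1$, put $\epsilon=s/\sqrt k$, and consider the mixtures with $\epsilon\le H\le2\epsilon$. By (11), they have $m_2\le C\epsilon s$. Write $\rho_G=1+\sum_{l\ge2}a_l2^{-l}\chi_l$. Then
$$|a_l|\le m_2(4T)^l/\sqrt{l!}\le C\epsilon s\,e^{32T^2}2^{-l}.$$
Round every $a_l$ toward zero to a multiple of $\eta$. There are at most $\exp\big(C(T^2+\log_+(\epsilon s/\eta))^2\big)$ outcomes. By Cauchy–Schwarz, rounding changes $\rho_G$ by at most $\eta\sqrt w$ pointwise.

Since $\rho_G\ge e^{-4T^2}$, we may raise both ends of each resulting bracket to at least $e^{-4T^2}$. Its Hellinger width is then at most $\eta e^{2T^2}$. Therefore
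$$\sqrt{\mathcal H(u)}\le C\big(T^2+\log_+(\epsilon s/u)\big).$$
The entropy integral is at most $C\epsilon(T^2+\log s)$. The condition thus holds for $m\ge k/3$ whenever $s\ge CT^2$.

Apply the theorem to both halves of the alphabet through Lemma 2. Except with probability $Ce^{-cs^2}$, all these mixtures satisfy $\sum_i\log\rho_G(N_i)\le-ckH^2$. A union bound over $T$ and $s=2^aC(T^2+\sqrt L)$, $a\ge0$, proves (12). ∎

**Lemma 10.** *With probability at least $1-\delta/4$, the following holds for all $T$. Let $I\subseteq[k]$ have size $m\ge k/2$, and let $\theta_1,\dots,\theta_m$ have empirical law $G\in\mathcal G_T$. If $T^3\ge\log k$ or $m_2\le k^{-1/3}$, then*
$$\operatorname{per}\big(\rho_{\theta_j}(N_i)\big)_{i\in I,\,j\le m}\le m!\,e^{C(T^6+L)}\prod_{i\in I}\rho_G(N_i).$$

*Proof.* We use two events:

1. $\sum_iw(N_i)\le k^{A+2}$.
2. After deleting at most $b$ indices, $\sum_iw(N_i)\le k^{5/4}$. Here $b=0$ if $\delta\ge k^{-1/8}$, and $b=\lceil16(A+1)\rceil$ otherwise.

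By splitting and Markov's inequality, the first fails with probability at most $Ck^{-A-1}$. When $b=0$, the second fails with probability at most $Ck^{-1/4}$.

When $b>0$, the probability that more than $b$ terms exceed $k^{9/8}$ is at most $Ck^{-b/16}$. By Chernoff's bound, the terms not exceeding $k^{9/8}$ sum to more than $k^{5/4}$ with probability at most $Ce^{-ck^{1/8}}$. Both events therefore hold with the required probability. In either case, $b\log k\le CL$.

Consider the row-stochastic matrix $P_{ij}=\rho_{\theta_j}(N_i)/(m\rho_G(N_i))$. The Charlier expansion writes it as a sum of rank-one matrices. On any set of rows with $\sum_iw(N_i)\le\Omega$, the term of index $l\ge1$ has norm at most
$$\frac{e^{4T^2}\sqrt{2^l\Omega}\,\sqrt{m\,m_2}\,(2T)^{l-1}}{m\sqrt{l!}}\le2^{-l}e^{20T^2}\sqrt{\Omega m_2/m}.$$

If $T^3\ge\log k$, use the first event and put the terms with $l\le C(T^2+\log k)$ into $P_0$. The remainder has nuclear norm at most $1/4$, and $\operatorname{rank}(P_0)\log(m+1)\le CT^6$.

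Otherwise, use the second event. Put the deleted rows, and the term $l=0$ on the other rows, into $P_0$. Its rank is at most $b+1$, and the remainder has nuclear norm at most $Ce^{20T^2}k^{-1/24}=o(1)$.

Lemma 8 completes both cases. ∎

### 6.3 Dense case: $\mu>k^{-1/30}$

We flatten the coordinates of PML lying within $T$ standard deviations of $\mu$, for successively smaller $T$. Each scale will cost a factor $1+O(1/T)$, so the total loss is constant.

Put $\theta_j:=(\hat\lambda_j-\mu)/\sqrt\mu$, so that $\sum_j\theta_j=0$. Define
$$J_T:=\{j:|\theta_j|\le T\},\qquad\tau(T):=\sum_{j\notin J_T}\theta_j^2,\qquad D(T):=\sqrt{kL}+\tau(T).$$
By (1) and (2), except with probability $\delta/4$,
$$\max_j|\theta_j|\le C\sqrt{1+1/\mu}\,\log k\le T_0.$$
Assume this event and those of Lemmas 9 and 10. Then $D(T_0)=\sqrt{kL}$.

We prove by downward induction on $T$ that
$$\sum_{j\in J_T}(\theta_j^2+\theta_j^6)\le C_1T^3D(T),\tag{13}$$
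with $C_1$ depending only on $A$. For $T\ge2$, (13) implies
$$D(T/2)\le D(T)+(T/2)^{-4}C_1T^3D(T)=(1+16C_1/T)D(T).$$
Hence, if (13) holds at all scales above $T$, then for large $k$,
$$D(T)\le e^{16C_1}\sqrt{kL}\le k^{0.51}.\tag{14}$$
Below, $C_1$ affects only how large $k$ must be, and not the constants $C$.

**Recentering.** Write $J=J_T$, $m=|J|$, and $\tau=\tau(T)$. Let $\bar\theta$ and $\bar\lambda$ be the averages of $\theta_j$ and $\hat\lambda_j$ over $J$. Since $|\theta_j|>1$ outside $J$,
$$k-m\le\tau,\qquad|\bar\theta|\le2\tau/k,\qquad\bar\lambda/\mu=1+o(1).$$
For $j\in J$, put
$$\theta_j':=\sqrt\mu\,(\hat\lambda_j/\bar\lambda-1)=(\theta_j-\bar\theta)\mu/\bar\lambda.$$
Their empirical law $G$ lies in $\mathcal G_T$. If $T^3<\log k$, then $T<T_0$, and (13) at scale $2T$ gives $m_2\le k^{-1/3}$. So Lemma 10 applies in all cases.

**Flattening.** The profile likelihood is proportional to
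$$\sum_{|I|=m}\operatorname{per}(\hat\lambda_j^{N_i})_{I\times J}\ \operatorname{per}(\hat\lambda_j^{N_i})_{I^c\times J^c}.$$
Replacing every $\hat\lambda_j$, $j\in J$, by $\bar\lambda$ cannot increase this positive quantity. Therefore the first permanent does not increase for at least one $I$. Since $\sum_{j\in J}\theta'_j=0$, that $I$ satisfies
$$\operatorname{per}\big(\rho_{\theta_j'}(N_i)\big)_{I\times J}\ge m!.$$
Apply Lemma 10 to this $I$, and the first bound in (11) to the other $k-m$ indices. We obtain
$$\sum_{i=1}^k\log\rho_G(N_i)\ge-C(T^6+L)-\tau m_2.$$

**Closing the induction.** By (11) and (12),
$$kH^2\le C(T^6+L)+C\tau H+C\tau k^{1/8}H^2.$$
By (14), the last term can be absorbed into the left side. Thus $kH\le CT^3D(T)$, and in particular $H\le k^{-1/8}$. Using (11) again,
$$\sum_{j\in J}(\theta_j'^2+\theta_j'^6)\le CT^3D(T).$$
Finally, $|\theta_j|\le2|\theta'_j|+|\bar\theta|$ and $k\bar\theta^6\le k\bar\theta^2\le\tau$. This proves (13).

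At $T=1$, (13) and (14) give $\sum_j\theta_j^2\le(C_1+1)D(1)\le C\sqrt{kL}$. The proof of Proposition 1 is complete. ∎

### 6.4 Proof of Theorem 4

**Case 1: $p=p_u$.** By Proposition 1, with probability at least $1-\delta$,
$$\|\hat p-p_u\|_2^2\le\frac{C\sqrt{kL}}{nk}<\frac{\varepsilon^2}{25k}.$$

**Case 2: $\|p-p_u\|_1\ge\varepsilon$.** By (2),
$$n^2\|\hat p-p_u\|_2^2\ge X:=\sum_i\big((N_i-\mu)^2-N_i\big).$$
It suffices to show that $X\ge n^2\varepsilon^2/(25k)$ with probability at least $1-\delta$.

As in [6], we reduce to a distribution with two levels. Sort $p$ decreasingly and put $m=\lfloor k/2\rfloor$. The partial sums of $p-p_u$ are concave, vanish at both ends, and have maximum at least $\varepsilon/2$. Their value at $m$ is therefore at least $\varepsilon/6$. Hence $p$ majorizes the distribution
$$p_i'=\frac1k+\frac{\varepsilon}{6m}\quad(i\le m),\qquad p_i'=\frac1k-\frac\varepsilon{6(k-m)}\quad(i>m).$$
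The multinomial expectation of a Schur-convex function is Schur-convex in $p$ [18]. The indicator that $X$ is at least a given value is Schur-convex in $N$. We may thus assume $p=p'$.

Let $d_i=\lambda_i-\mu$ and $B=\sum_id_i^2\ge n^2\varepsilon^2/(9k)$. Then
$$X=B+\sum_i\big((N_i-\lambda_i)^2-N_i\big)+2\sum_id_i(N_i-\lambda_i).$$
Under Poisson sampling, the terms of the first sum have mean zero, variance $2\lambda_i^2$, and lower bound $-\lambda_i-1/4$. Here $\lambda_i\le2\mu$. Apply the one-sided Bernstein inequality to each half of the alphabet through Lemma 2.

The second sum is a centered sum of $n$ independent variables bounded by $\varepsilon\mu$, so Hoeffding's inequality applies. Together these give
$$\Pr(X<B/2)\le C\exp\big(-c\min\{\varepsilon^4n^2/k,\ \varepsilon^2n\}\big).$$
Since $L\le A\log k$, this is at most $\delta$ for large $C_A$. As $B/2>n^2\varepsilon^2/(25k)$, the theorem follows. ∎

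## 7 Conclusion and future directions

Although PML is suboptimal for some Lipschitz properties at high accuracy, it is sample-optimal at every accuracy for Rényi entropy of each order $\alpha\ne1$ and for uniformity testing.

The results have three limits. First, the constants are not uniform in $\alpha$, and the argument does not cover $\alpha=1$. Second, Theorems 1 and 2 concern constant confidence, and Theorem 4 requires $\delta\ge k^{-A}$. Third, the proofs use exact maximization and provide no algorithm. It would be useful to know whether an efficiently computable distribution can satisfy the block optimality conditions used in Lemma 1 and Section 6.3.

## References

1. J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.
2. J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
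3. A. Adibi and P. Krysta. Tight sample bounds for Rényi and min-entropy estimation. arXiv:2607.16966, 2026.
4. N. Anari, M. Charikar, K. Shiragur, and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. *COLT*, 2021.
5. M. Charikar, K. Shiragur, and A. Sidford. A general framework for symmetric property estimation. *NeurIPS*, 2019.
6. I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
7. O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, 2016.
8. P. Grassberger. Finite sample corrections to entropy and dimension estimates. *Physics Letters A*, 1988.
9. Y. Han. On the high accuracy limitation of adaptive property estimation. *AISTATS*, 2021.
10. Y. Han, U. Martínez León, and J. Qian. Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396, 2026.
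11. Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
12. Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.
13. Y. Hao and A. Orlitsky. The broad optimality of profile maximum likelihood. arXiv:1906.03794, 2019.
14. Y. Lavi. The maximum permanent of a stochastic matrix of bounded rank. arXiv:2609.27911, 2026.
15. A. Orlitsky, N. P. Santhanam, K. Viswanathan, and J. Zhang. On modeling profiles instead of values. *UAI*, 2004.
16. A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
17. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
18. Y. Rinott. Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. *Israel J. Math.*, 1973.
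19. M. Skórski. Birthday estimators are uniformly optimal for Rényi entropy. arXiv:2610.28581, 2026.
20. Q. Wang. Settling the sample complexity of Rényi entropy estimation. arXiv:2610.10389, 2026.
21. W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.
22. Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
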